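\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Tight competitive ratios for online list scheduling\\ on parallel multi-stage open shops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ identical $k$-stage open shops, where every job is processed non-preemptively in one shop and the makespan is to be minimized. Jobs are revealed one by one, and the shop and all starting times of a job must be fixed before the next job is seen. We determine the optimal competitive ratio up to constant factors, as a function of $k$ and with no restriction on running time. In the worst case over $m$, it is $\Theta(\sqrt{\log k/\log\log k})$ for deterministic algorithms, and $\Theta(\sqrt{\log\log k/\log\log\log k})$ for randomized algorithms against an oblivious adversary. For every fixed $m$, including the classic open shop $m=1$, the two ratios are $\Theta(\log\log k/\log\log\log k)$ and $\Theta(\log\log\log k/\log\log\log\log k)$. In particular, the open shop has no constant-competitive algorithm in this model. The offline problem, in contrast, has a $3$-approximation algorithm when both $m$ and $k$ are part of the input.

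\medskip
\noindent\emph{Keywords:} Scheduling; Parallel multi-stage open shops; Makespan; Online algorithm; Competitive ratio
\end{abstract}

\section{Introduction}\label{sec_intro}

A producer with several identical workshops often has to promise a place and a time for an order before later orders are known. For workshops with one machine each, this is the setting of Graham's {\sc List-Scheduling} algorithm \cite{Gra66}, which loses only a factor of $2$. We ask how much must be lost when each workshop is an open shop with many machines.

Formally, there are $m$ identical open shops $S_1,\ldots,S_m$. The shop $S_\ell$ has one machine $M_{\ell,j}$ for each stage $j\in[k]=\{1,\ldots,k\}$. A job $J_i$ is a tuple $(p_{i,1},\ldots,p_{i,k})$ of processing times, where a zero means that the operation is absent. The job is assigned to one shop $S_\ell$, and its $j$-th operation then occupies $M_{\ell,j}$ for $p_{i,j}$ consecutive time units. Its operations may run in any order, but two operations of the same job, or on the same machine, may not overlap. The objective is the makespan. In the three-field notation, the problem is $P_m(O_k)\mid\mid C_{\max}$ when $m$ and $k$ are constants.

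In the \emph{online list model}, $m$ and $k$ are known and the jobs are revealed one at a time. On seeing a job, the algorithm irrevocably fixes its shop and the starting times of all its operations. The algorithm is \emph{$c$-competitive} if its makespan is at most $c\cdot\OPT$ on every instance, where $\OPT$ is the optimal offline makespan. For a randomized algorithm the instance is fixed in advance, and the expected makespan is used. As usual in competitive analysis, running time is not restricted.

Previous results on parallel open shops concern a constant number of stages. Chen et al.\ \cite{CZC13} gave a $2$-approximation algorithm for $k=2$, and Dong et al.\ \cite{DJH19} gave an FPTAS for $k=2$ and constant $m$. Our starting point is the work of Dong, Jin, Lin, Su, Tong and Xu \cite{DJL25}, who obtained an EPTAS for all constant $m$ and $k$. Their scheme first estimates the optimum within a factor $2k$ by applying {\sc List-Scheduling} to whole jobs. This step is itself a $2k$-competitive online algorithm.

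Our main contribution is to determine the true dependence on $k$. Logarithms are binary unless written $\ln$, and
\[
\psi(x)=\frac{\log x}{\log\log x}.
\]

\begin{theorem}\label{thm_many}
In the online list model, the optimal competitive ratio for $k$ stages, in the worst case over the number $m$ of shops, is $\Theta(\sqrt{\psi(k)})$ for deterministic algorithms and $\Theta(\sqrt{\psi(\log k)})$ for randomized algorithms. The lower bounds hold even if only the choice of the shop is irrevocable.
\end{theorem}

\begin{theorem}\label{thm_fixed}
In the online list model, for every fixed $m\ge1$, the optimal competitive ratio for $k$ stages is $\Theta(\psi(\log k))$ for deterministic algorithms and $\Theta(\psi(\log\log k))$ for randomized algorithms. The hidden constants may depend on $m$.
\end{theorem}

Choosing the shops is a $k$-dimensional vector scheduling problem. For general vectors its competitive ratio is $\Theta(\psi(k))$, with or without randomization \cite{IKKP19,ACP18}. Open shops behave differently because the operations of a job cannot overlap, so that their total length is at most $\OPT$. A job therefore has few long operations, and each of them can be allowed to veto the shops where its machine is overloaded. Its short operations are balanced by a potential function, and the trade-off between the two rules gives the square root. The same sparsity confines the failures of a random assignment to sets of $(\log k)^{O(1)}$ stages, which is why randomization replaces $k$ by $\log k$. Fixing the starting times raises a separate difficulty, since short operations can fragment the idle time of a machine. Theorem~\ref{thm_fixed} measures the cost of this fragmentation.

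Section~\ref{sec_related} reviews related work, and Section~\ref{sec_prelim} bounds the optimum and normalizes the instance. The algorithms are in Section~\ref{sec_alg} and the lower bounds in Section~\ref{sec_lower}. Section~\ref{sec_conclusion} concludes.

\section{Related Work}\label{sec_related}

For a single open shop, the offline problem is polynomial for $k=2$ and NP-hard for $k\ge3$ \cite{GS76}, and it has a PTAS for constant $k$ \cite{SW98}. For arbitrary $k$, the dense schedules of R\'acsm\'any give ratio $2$ \cite{BF82}. Ratios below $5/4$ are NP-hard \cite{WHH97}, and a recent preprint raises this bound to $4/3$ \cite{FO27}. The online list model was studied for two-machine open shops by Chen and Woeginger \cite{CW95}, and for two and three machines by Chen et al.\ \cite{CDHW01}; see also the survey \cite{Sga98}. We are not aware of an earlier lower bound that grows with $k$ without limit, either for one shop or for parallel shops.

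The work closest to Theorem~\ref{thm_many} is on online vector scheduling with identical machines. Meyerson et al.\ \cite{MRT13} gave an $O(\log k)$-competitive algorithm in dimension $k$. Im et al.\ \cite{IKKP19} proved the tight deterministic bound $\Theta(\psi(k))$, and Azar et al.\ \cite{ACP18} extended the lower bound to randomized algorithms. These algorithms control machine loads but do not produce starting times. The lower bounds do not carry over to open shops, because they use vectors whose coordinate sum is far above the optimal load.

We use several known techniques. The offline rounding is in the style of Beck and Fiala \cite{BF81} and Karp et al.\ \cite{KLR87}. Exponential potentials for load balancing appear in Aspnes et al.\ \cite{AAF97}, and a greedy treatment of rare overflow appears in \cite{IKKP19}. Confining the failures of a random process to small components is due to Beck \cite{Bec91} and Alon \cite{Alo91}. Making an adaptive adversary oblivious by guessing the algorithm's answers was used by Ajtai et al.\ \cite{AAN98}.

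\section{Preliminary}\label{sec_prelim}

Let $P_i=\sum_j p_{i,j}>0$ be the \emph{length} of $J_i$, and let $Q_j=\sum_i p_{i,j}$ be the \emph{total} of stage $j$. Denote their maxima by $P_{\max}$ and $Q_{\max}$. The \emph{size} of an operation is its processing time, and the \emph{load} of a machine is the total size assigned to it. Clearly
\[
\LB:=\max\{P_{\max},\,Q_{\max}/m\}\le\OPT .
\]

\begin{lemma}\label{lem_offline}
For arbitrary $m$ and $k$, a schedule with makespan at most $Q_{\max}/m+2P_{\max}\le3\,\LB$ can be computed offline in polynomial time.
\end{lemma}

\begin{proof}
Start with the fractional assignment $x_{i,\ell}=1/m$. A variable that reaches $0$ or $1$ is never changed again. The machine $M_{\ell,j}$ is \emph{released}, permanently, as soon as
\begin{equation}\label{eq_release}
\sum_{i:\,0<x_{i,\ell}<1}p_{i,j}(1-x_{i,\ell})\le P_{\max}.
\end{equation}
Until then we keep its fractional load equal to $Q_j/m$.

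Suppose that some job is still fractional. Each such job $J_i$ has $r_i\ge2$ fractional variables, which sum to $1$. Let $R=\sum_i(r_i-1)$ over these jobs. The left sides of \eqref{eq_release} sum to $\sum_iP_i(r_i-1)\le P_{\max}R$ over all machines, so fewer than $R$ machines are unreleased. The changes of the fractional variables that preserve all job sums form a space of dimension $R$. Hence some nonzero change also preserves all unreleased loads, and we follow it until another variable becomes integral.

By \eqref{eq_release}, every final load is at most $Q_{\max}/m+P_{\max}$. In each shop we now build a dense schedule, in which an operation waits only while its machine or its job is busy. Each operation then finishes by the load of its machine plus the length of its job.
\end{proof}

An instance is \emph{normalized} if $P_{\max}\le1$, $Q_{\max}\le m$, and every size is a power of two.

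\begin{lemma}\label{lem_norm}
An online algorithm with (expected) makespan at most $H$ on all normalized instances yields an $8H$-competitive algorithm.
\end{lemma}

\begin{proof}
Put a job in phase $g$ if the value of $\LB$ just after its arrival lies in $(2^{g-1},2^g]$. The phases depend only on the input. Divide the sizes in phase $g$ by $2^g$ and round them down to powers of two. This gives a normalized instance, on which we run a new copy of the algorithm. Its schedule, stretched by $2^{g+1}$, has room for the original operations, and we place it after the earlier phases. The total (expected) length is at most $\sum_g2^{g+1}H\le8H\cdot\LB$.
\end{proof}

In the sequel $k$ is assumed to be sufficiently large, which can be arranged by adding empty stages. We do not optimize constants.

\section{Algorithm description and analysis}\label{sec_alg}

All instances in this section are normalized. The procedure {\sc Veto} chooses shops deterministically, and {\sc Shatter} chooses them at random. The procedure {\sc Timetable} fixes the starting times inside a shop. They are combined in Section~\ref{sub_final}.

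\subsection{Description and Analysis for {\sc Veto}}\label{sub_veto}

For later use, we consider $h$ shops, jobs of length at most $1$, and stage totals at most $\lambda h$, where $\lambda\ge1$. A \emph{rule} looks at the arriving job and vetoes some shops. The rule is \emph{obeyed} if no job is sent to a shop vetoed for it.

For an integer $b\ge2$, call an operation \emph{big} if its size exceeds $1/b$. The rule {\sc Big}$(b)$ vetoes $S_\ell$ if the job has a big operation at a stage $j$ where the big operations already on $M_{\ell,j}$ have total size above $4b\lambda$.

\begin{lemma}\label{lem_big}
{\sc Big}$(b)$ vetoes fewer than $h/4$ shops for each job. If it is obeyed, the big operations contribute at most $4b\lambda+1$ to each load.
\end{lemma}

\begin{proof}
A job has fewer than $b$ big operations, and each of them vetoes fewer than $h/(4b)$ shops. The load bound is immediate.
\end{proof}

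The rule {\sc Small}$(s,a)$, where $a\ge2$, looks after a set $\mathcal O$ of operations of size at most $s$. Membership in $\mathcal O$ may be decided when the job arrives. Let $s\,x_{\ell,j}$ be the current total size of the operations of $\mathcal O$ on $M_{\ell,j}$, and put
\[
\varphi_{\ell,j}=a^{x_{\ell,j}}\exp\Bigl(-\frac{8a}{h}\sum_{\ell'}x_{\ell',j}\Bigr).
\]
Suppose that the arriving job has its operations of $\mathcal O$ at the stages $j\in U$, with sizes $s\,z_j$. With $d_j=\exp(-8az_j/h)$, define
\[
A_\ell=\sum_{j\in U}\varphi_{\ell,j},\qquad
B_\ell=\sum_{j\in U}d_j\,\varphi_{\ell,j}\,(a^{z_j}-1).
\]
The rule vetoes $S_\ell$ if $A_\ell$ or $B_\ell$ exceeds $8$ times its average over the shops.

Join two stages if some job has operations of $\mathcal O$ at both. The connected components of the resulting graph are the \emph{components of $\mathcal O$}. The rule does not need to know them.

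\begin{lemma}\label{lem_small}
{\sc Small}$(s,a)$ vetoes fewer than $h/4$ shops for each job. Suppose that it is obeyed and that every component of $\mathcal O$ has at most $K$ stages. Then $\mathcal O$ contributes at most $s(1+\log_a(8K))+12a\lambda$ to each load.
\end{lemma}

\begin{proof}
By Markov's inequality, each of the two conditions vetoes fewer than $h/8$ shops.

Let $\Phi_j=\sum_\ell\varphi_{\ell,j}$, which is initially $h$. Sending the job to $S_\ell$ changes $\Phi_j$ only for $j\in U$. Since $a^z-1\le az$ on $[0,1]$ and $S_\ell$ is not vetoed, the new value of $\sum_{j\in U}\Phi_j$ is
\[
\sum_{j\in U}d_j\Phi_j+B_\ell\le\sum_{j\in U}d_j\Phi_j\Bigl(1+\frac{8az_j}{h}\Bigr)\le\sum_{j\in U}\Phi_j .
\]
The set $U$ lies inside one of the final components. So the sum of $\Phi_j$ over each final component never increases, and it is always at most $hK$.

Consequently, just before an operation of $\mathcal O$ is added to $M_{\ell,j}$, we have $\varphi_{\ell,j}\le A_\ell\le8K$. As $\sum_{\ell'}x_{\ell',j}\le\lambda h/s$, this gives
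\[
s\,x_{\ell,j}\le s\log_a(8K)+\frac{8a\lambda}{\ln a}\le s\log_a(8K)+12a\lambda .
\]
The new operation adds at most $s$.
\end{proof}

Algorithm {\sc Veto} takes $h=m$, $\lambda=1$, and the least integer $b\ge2$ with $b^2\ln b\ge\ln k$. It applies {\sc Big}$(b)$, applies {\sc Small}$(1/b,b)$ to the operations that are not big, and sends each job to any shop that neither rule vetoes. Lemmas~\ref{lem_big} and~\ref{lem_small} with $K=k$ give the following.

\begin{lemma}\label{lem_veto}
{\sc Veto} keeps every load within $O(b)=O(\sqrt{\psi(k)})$.
\end{lemma}

\subsection{Description and Analysis for {\sc Shatter}}\label{sub_shatter}

Let $D_1$ be the least power of two with $D_1\ge\log k$, and put
\[
\tau=\frac1{8D_1^3},\qquad \Delta=\frac{50D_1}{\tau^2}=\Theta(\log^7k).
\]
In this subsection $b\ge2$ is the least integer with $b^2\ln b\ge\ln\Delta$, so that $b=\Theta(\sqrt{\psi(\log k)})$. An operation is \emph{big} if its size exceeds $1/b$, \emph{tiny} if its size is at most $\tau$, and \emph{medium} otherwise. {\sc Shatter} handles each job in three steps.

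\paragraph{Step 1: choosing a group.}
Let $h=\min\{m,D_1\}$, and form $\lfloor m/h\rfloor$ disjoint groups of $h$ shops. Treat each group as a single shop, and choose one by obeying {\sc Small}$(1,2)$ on all operations. If $h=D_1$, Lemma~\ref{lem_small} with $\lambda=2h$ shows that every stage total inside a group is at most $4+\log k+48h\le50h$. If $h=m$, this bound is trivial.

This step is deterministic, so the job sequence of a group does not depend on any random choice. The groups work separately from now on, each with $\lambda=50$.

\paragraph{Step 2: choosing a shop.}
Apply {\sc Big}$(b)$, and apply {\sc Small}$(\tau,2)$ to the tiny operations. A stage becomes \emph{hot} once the randomly placed jobs have put medium operations of total size above $163b$ on one of its machines.
\begin{itemize}
\item If the job has no medium operation at a hot stage, place it \emph{randomly}, uniformly among the shops that are not vetoed. There are more than $h/2$ of them.
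\item Otherwise the job is \emph{guarded}. Apply also {\sc Small}$(1/b,b)$, with $\mathcal O$ the set of medium operations of guarded jobs. Choose any shop that none of the three rules vetoes.
\end{itemize}

\paragraph{Step 3: labelling the stages.}
This step prepares for {\sc Timetable}. At the beginning, every stage draws an independent uniform \emph{initial label} from $[\Delta^{18}]$. Let $V$ be the set of stages where the arriving job has an operation that is not tiny.

Mark permanently every stage of $V$ that shares its initial label with another stage of $V$. The marked stages are partitioned into \emph{clusters}. A cluster of $r$ stages carries the labels $1',\ldots,r'$ from a second, disjoint alphabet, and a newly marked stage forms a cluster by itself. Merge all clusters that meet $V$, keeping the labels in a largest one and renumbering the rest. The stages of $V$ now have distinct labels.

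\medskip
A group \emph{fails} when a job would create a cluster, or a component of the medium operations of guarded jobs, with more than $\Delta^5$ stages. That job and all later jobs of the group become \emph{overflow} jobs and are not placed in the group.

\begin{lemma}\label{lem_shatterload}
Overflow jobs aside, {\sc Shatter} keeps every load within $O(\sqrt{\psi(\log k)})$. In each group it uses at most $\Delta^{19}$ labels, and each stage changes its label at most $1+5\log\Delta$ times.
\end{lemma}

\begin{proof}
Big operations contribute $O(b)$ to a load by Lemma~\ref{lem_big}. Tiny operations contribute $O(\tau\log k+1)=O(1)$ by Lemma~\ref{lem_small}. Medium operations of randomly placed jobs contribute at most $163b+1$. Those of guarded jobs contribute $O(b+\ln\Delta/(b\ln b))=O(b)$, by Lemma~\ref{lem_small} with $K=\Delta^5$.

There are at most $\Delta^{18}+\Delta^5$ labels. After a stage has been marked, its label changes only when the size of its cluster at least doubles.
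\end{proof}

To bound the probability of failure we use the following form of the argument in \cite{Bec91,Alo91}.

\begin{lemma}\label{lem_components}
Let $G$ be a graph on $[k]$ with maximum degree at most $\Delta$. Let $Y\subseteq[k]$ be a random set such that $\Pr[I\subseteq Y]\le\Delta^{-17|I|}$ whenever the vertices of $I$ have pairwise distances at least $3$. With probability at least $1-k^{-2}$, every connected set consisting of vertices of $Y$ and their neighbours has at most $\Delta^5$ vertices.
\end{lemma}

\begin{proof}
Suppose that $U$ is such a set and $|U|>\Delta^5$. Among the vertices of $Y$ within distance $1$ of $U$, choose a maximal set $I$ with pairwise distances at least $3$. Every vertex of $U$ is within distance $3$ of $I$. A ball of radius $t$ has at most $\Delta^{t+1}$ vertices, so $|I|>\Delta$.

Since $U$ is connected, $I$ is connected in the graph $G^7$ that joins vertices at distance at most $7$. Thus $I$ contains a set of exactly $\Delta$ vertices that is connected in $G^7$. Every such set is the vertex set of a walk with $2(\Delta-1)$ steps in $G^7$, so there are at most $k\Delta^{16\Delta}$ candidates. By the union bound, the probability is at most $k\Delta^{-\Delta}\le k^{-2}$.
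\end{proof}

\begin{lemma}\label{lem_fail}
Each group fails with probability at most $2k^{-2}$.
\end{lemma}

\begin{proof}
For the analysis, let Steps 2 and 3 run through all jobs of the group, regardless of failure. Join two stages in $G$ if some job of the group has operations of size above $\tau$ at both. This graph is not random. A stage has at most $50h/\tau$ such operations and a job has at most $1/\tau$, so all degrees are at most $\Delta$.

First let $Y$ be the set of stages that ever become hot. Let $I$ be a set of pairwise non-adjacent stages, and fix one machine at each stage of $I$. Let $X$ be the total size of the medium operations that randomly placed jobs put on these machines. A job has at most one medium operation at the stages of $I$, say of size $p$. Whatever the history, the job adds $p$ to $X$ with probability at most $2/h$. Since $b^{bp}-1\le b^2p$, conditioning on one job after another gives
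\[
\mathbb E\bigl[b^{bX}\bigr]\le\prod_{\text{jobs}}\Bigl(1+\frac{2b^2p}{h}\Bigr)\le e^{100b^2|I|}\le b^{145b^2|I|}.
\]
Hence $\Pr[X\ge163b|I|]\le b^{-18b^2|I|}\le\Delta^{-18|I|}$. There are $h^{|I|}\le\Delta^{|I|}$ choices of the machines, so $\Pr[I\subseteq Y]\le\Delta^{-17|I|}$. A component of the medium operations of guarded jobs is either a single stage, or a connected set in $G$ consisting of hot stages and their neighbours. By Lemma~\ref{lem_components}, some component is too large with probability at most $k^{-2}$.

Next let $Y$ be the set of stages that share their initial label with a neighbour in $G$. A stage belongs to $Y$ with probability at most $\Delta^{-17}$, and these events are independent for stages at pairwise distances at least $3$. Every cluster is a connected subset of $Y$, so Lemma~\ref{lem_components} applies again.
\end{proof}

\subsection{Description and Analysis for {\sc Timetable}}\label{sub_time}

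We now consider one shop. Jobs arrive online with lengths at most $1$, all sizes are powers of two, and we know an integer $L\ge1$ that bounds all final loads. {\sc Timetable} splits the sizes into a constant number of ranges. It gives each range its own interval of time, so operations from different ranges never conflict. The next three lemmas each treat one range.

An \emph{$s$-slot} is an interval $[ts,(t+1)s)$ with $t$ an integer. In Lemmas~\ref{lem_long} and~\ref{lem_frames}, an operation of size $s$ is put in an $s$-slot, and the operations of a job are placed in non-increasing order of size. The operations of the job placed earlier then occupy a union of whole $s$-slots.

\begin{lemma}\label{lem_long}
Let $N,w\ge1$ be integers. Operations with sizes in $(2^{-N},1]$ can be scheduled online within time $2(2^wL+\lceil N/w\rceil)$.
\end{lemma}

\begin{proof}
Divide the $N$ sizes into $\lceil N/w\rceil$ bands of at most $w$ consecutive sizes, and divide time into blocks of length $2$. Each machine keeps one current block for each band. An operation of size $s$ takes an $s$-slot of the current block in which both its machine and its job are idle. If there is none, the machine retires this block and replaces it by its earliest unused block.

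The job occupies fewer than half of the $s$-slots of any block, so the new block has room. For the same reason, operations of the machine meet more than half of the $s$-slots of the retired block. Each such slot contains at least $2^{-w}s$ units of work, so the retired block holds load at least $2^{-w}$. A machine therefore retires at most $2^wL$ blocks.
\end{proof}

\begin{lemma}\label{lem_short}
Operations of size at most $1/k$ can be scheduled online within time $2L+8$.
\end{lemma}

\begin{proof}
For each size $s$ that it has seen, a machine keeps a current block of $4k$ consecutive places of length $s$. It retires the block when $2k$ places are used. New blocks are appended to those that the machine already has.

Here the operations of a job are placed in non-decreasing order of size. Each of the at most $k-1$ earlier ones overlaps at most two places of the current block, so a suitable place exists. Retired blocks have total length at most $2L$, and current blocks have total length at most $\sum_{s\le1/k}4ks\le8$.
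\end{proof}

Between these two ranges there are too many sizes to give each a block of constant length. We give each size a few short frames instead. The frames are scattered so that the machines of one job cannot all depend on the same small set of them.

\begin{lemma}\label{lem_frames}
Let $D\ge\max\{128,L\}$ be a power of two. Suppose that
\begin{itemize}
\item there are at most $D$ different sizes, each at most $1/(8D^3)$;
\item each machine carries one of $2^D$ labels, which changes at most $D$ times;
\item when a job is to be scheduled, the machines that it needs have distinct labels.
\end{itemize}
Then the operations can be scheduled online, deterministically, within time $2^{19}L$.
\end{lemma}

\begin{proof}
Divide $[0,2^{19}L)$ into $F=2^{19}LD^3$ \emph{frames} of length $f=D^{-3}$. Note that $F\le2^{19}D^4\le2^{D/2}$.

\emph{A table of batches.} For each label we fix in advance a partition of the frames into \emph{batches} of $D$ frames, with the following property.
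\begin{quote}
$(*)$ For every nonempty set $S$ of at most $8D^3$ frames, fewer than $|S|$ labels have a batch with at least $D/4$ frames in $S$.
\end{quote}
To see that this is possible, choose the partitions independently and uniformly. As $|S|/F\le2^{-16}$, a given label has such a batch with probability at most $F\cdot2^D\cdot(2^{-16})^{D/4}=F2^{-3D}$. Summing over $r=|S|$, the set $S$ and $r$ labels, the probability that $(*)$ fails is at most
\[
\sum_{r\ge1}\bigl(F\cdot2^D\cdot F2^{-3D}\bigr)^r\le\sum_{r\ge1}2^{-Dr}<1 .
\]

\emph{Reserves.} For each size, a machine keeps a \emph{reserve} of $D/2$ frames, which it uses only for that size. A frame of the reserve is \emph{open} if the machine is busy for less than half of it. When an operation arrives, the machine takes a new reserve for its size if it has none, if its label has changed since the reserve was taken, or if fewer than $D/4$ frames of the reserve are open. The new reserve consists of frames that the machine has never reserved, all from one batch of its current label.

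We check that such frames exist. A reserve with fewer than $D/4$ open frames holds load at least $Df/8$, so a machine has at most $8LD^2$ of these. It has at most one other reserve for each size and each period of constant label, which makes at most $2D^2$ more. Thus it reserves at most $5LD^3<F/2$ frames, and some batch of its current label is at least half unreserved.

\emph{Placing a job.} Each operation may use any open frame of its reserve. Let $X$ be a nonempty set of operations of the job, and let $S$ be the set of frames that they may use. We claim that the total size of $X$ is at most $|S|f/8$. If $|S|\ge8D^3$, this holds because the job has length at most $1$. Otherwise $|X|<|S|$, by $(*)$ and the distinctness of the labels, and every size is at most $f/8$.

By the max-flow min-cut theorem, the operations can be assigned fractionally so that each frame receives total size at most $f/8$. The rounding theorem of Lenstra, Shmoys and Tardos \cite{LST90} gives an integral assignment, using only permitted pairs, that exceeds each capacity by at most the largest size. Each frame then receives at most $f/4$ from this job.

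When an operation of size $s$ is placed, its machine occupies fewer than half of the $s$-slots of its frame, and its job occupies at most a quarter. A common free slot therefore exists.
\end{proof}

\subsection{Description and Analysis for the Complete Algorithms}\label{sub_final}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm_many} and~\ref{thm_fixed}]
By Lemma~\ref{lem_norm}, it suffices to bound the makespan on normalized instances.

\emph{The deterministic algorithm.} Choose shops by {\sc Veto}. For arbitrary $m$, take $L=O(\sqrt{\psi(k)})$ from Lemma~\ref{lem_veto}. For fixed $m$, take the trivial bound $L=m$. In both cases $L\le D_1$. In each shop, {\sc Timetable} uses
\begin{itemize}
\item Lemma~\ref{lem_short} for sizes at most $1/k$;
\item Lemma~\ref{lem_frames} for sizes in $(1/k,\tau]$, with $D=D_1$ and the stage numbers as permanent labels;
\item Lemma~\ref{lem_long} for the remaining $N=\log(1/\tau)=\Theta(\log\log k)$ sizes.
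\end{itemize}
The schedule ends by a time
\begin{equation}\label{eq_H}
H=O(2^wL+N/w).
\end{equation}
For arbitrary $m$, the choice $w=1$ gives $H=O(\sqrt{\psi(k)})$. For fixed $m$, the choice $w=\lceil\frac12\log N\rceil$ gives $H=O(N/\log N)=O(\psi(\log k))$.

\emph{The randomized algorithm.} Choose shops by {\sc Shatter}. Take $L=O(\sqrt{\psi(\log k)})$ from Lemma~\ref{lem_shatterload}, or $L=m$ for fixed $m$. Let $D_2=\Theta(\log\log k)$ be the least power of two with $D_2\ge19\log\Delta$. Then $L\le D_2\le D_1$.

Sizes up to $\tau$ are treated as above. For sizes in $(\tau,1/(8D_2^3)]$, we use Lemma~\ref{lem_frames} with $D=D_2$ and the labels of Step~3. There are at most $\log(1/\tau)\le D_2$ such sizes, and the other hypotheses follow from Step~3 and Lemma~\ref{lem_shatterload}. Lemma~\ref{lem_long} is now needed for only $N=\log(8D_2^3)=\Theta(\log\log\log k)$ sizes. With the same choices of $w$, \eqref{eq_H} gives $H=O(\sqrt{\psi(\log k)})$ for arbitrary $m$, and $H=O(\psi(\log\log k))$ for fixed $m$.

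The value $H$ is known in advance. Overflow jobs are scheduled after time $H$ by {\sc List-Scheduling} on all $m$ shops, with each shop processing one job at a time. If their total length is $W$, they finish by $H+W/m+1$. All jobs together have length at most $km$, so Lemma~\ref{lem_fail} gives $\mathbb E[W]\le2m/k$. The expected makespan is at most $H+2$.
\end{proof}

\section{Lower bounds}\label{sec_lower}

We first construct two adaptive adversaries and then make them oblivious. Each adversary observes the placement of a job only through one of finitely many \emph{answers}. If it releases at most $K$ jobs, with at most $K$ possible answers for each, then it can produce at most $K^K$ different instances.

\subsection{The cost of choosing shops}

\begin{lemma}\label{lem_adv1}
Let $m\ge2$ and $K=m(2m^2)^{m^2}$. There is a family of at most $K^K$ instances with $m$ shops, $K$ stages and $\LB\le2m$, such that every deterministic online algorithm creates a load of at least $m^2$ on one of them.
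\end{lemma}

\begin{proof}
The adversary works in rounds. After $r$ rounds it has disjoint pools $W_1,\ldots,W_m$ of $n_r=(2m^2)^{m^2-r}$ stages each. It also has integers $L_1,\ldots,L_m$ with $\sum_\ell L_\ell=rm$, such that
\begin{quote}
every stage in $W_\ell$ has total $L_\ell$ so far, and all of it lies in the shop $S_\ell$.
\end{quote}
Initially all $L_\ell$ are zero. The adversary stops as soon as a round ends with some $L_\ell\ge m^2$, which happens after at most $m^2$ rounds.

Round $r+1$ starts with $z_1=\cdots=z_m=0$ and repeats the following $m$ times.
\begin{enumerate}
\item Release $n_r/(2m)$ jobs. For every $\ell\in[m]$, each job has one operation of size $z_\ell+1$, at a stage of $W_\ell$ that no other job of this round uses.
\item Some shop $S_\ell$ receives at least $n_r/(2m^2)=n_{r+1}$ of these jobs. For one such $\ell$, let $W'_\ell$ consist of the stages of $W_\ell$ used by $n_{r+1}$ of those jobs, replacing any earlier $W'_\ell$. Increase $z_\ell$ by $1$.
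\end{enumerate}
At the end of the round, half of each pool is untouched. For every $\ell$ with $z_\ell=0$, let $W'_\ell$ consist of $n_{r+1}$ untouched stages of $W_\ell$. Now every stage of $W'_\ell$ has total $L_\ell+z_\ell$, all of it in $S_\ell$, and $\sum_\ell z_\ell=m$. So the invariant holds for the pools $W'_\ell$.

Every job has length at most $2m$, and every stage total is at most $m^2+m\le2m^2$. Hence $\LB\le2m$. There are at most $\sum_r n_r/2\le K$ jobs, and the answer for a job is its shop.
\end{proof}

\subsection{The cost of fixing starting times}

\begin{lemma}\label{lem_adv2}
Let $m\ge1$, $q\ge2$ and $K=q^{(2q+1)q^q}$. There is a family of at most $K^K$ instances with $m$ shops, $K$ stages and $\LB\le2$, such that every deterministic online algorithm has makespan above $(q-1)/m$ on one of them.
\end{lemma}

\begin{proof}
The adversary stops as soon as the makespan exceeds $C=(q-1)/m$. Until then, map time $t$ in the shop $S_\ell$ to $(\ell-1)C+t$. Every operation becomes an interval in $[0,q-1)$, and the intervals of one job, or of one stage, are disjoint.

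For $0\le r\le q$, divide $[0,q-1)$ into \emph{$r$-cells} of length $c_r=q^{r-q}$. The adversary keeps a pool of stages, initially all of them, and a set of \emph{marked} cells, initially empty. At every stage in the pool, every marked cell is covered by an operation. A cell is \emph{dirty} if it contains a marked cell, possibly itself, and \emph{clean} otherwise. Let $u_r$ be the total length of the dirty $r$-cells.

There are phases $r=0,\ldots,q-1$. Phase $r$ starts with $u_r\ge r$, and repeats the following step while $u_{r+1}<r+1$.

Split the pool into sets of $1/c_r$ stages. For each set, release a job with an operation of size $2c_r$ at each of its stages. Each operation covers a whole $r$-cell. This cell is clean, since the marked cells are already occupied at that stage. So the job covers distinct clean $r$-cells of total length at least $1$. The clean $r$-cells inside dirty $(r+1)$-cells have total length $u_{r+1}-u_r<1$. Hence some operation of the job covers an $r$-cell inside a clean $(r+1)$-cell. One such operation and cell form the answer for this job.

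The number of jobs is at least $q^{-q}$ times the pool size, and there are fewer than $q^{q+1}$ $r$-cells. Mark a cell that occurs most often in the answers. Among the stages whose operations were answered with this cell, keep as the new pool exactly a $q^{-(2q+1)}$ fraction of the old pool. This ends the step.

Each step increases $u_{r+1}$ by $c_{r+1}$. Since $u_{r+1}\ge u_r\ge r$ at the start, phase $r$ has at most $1/c_{r+1}$ steps. All phases together have fewer than $q^q$ steps, so the pool is always large enough and all divisions are exact. Completing the last phase would give $u_q\ge q$, which is impossible in $[0,q-1)$. So the makespan exceeds $C$ before then.

Every job has length $2$. Each phase adds at most $2c_r/c_{r+1}=2/q$ to a stage total, so $\LB\le2$. There are at most $K$ jobs. Each has at most $q^{2q+1}+1\le K$ answers, counting the answer that $C$ has been exceeded.
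\end{proof}

\subsection{Randomized algorithms}

\begin{lemma}\label{lem_yao}
Let $\mathcal F$ be a family of $R$ instances with $m$ shops, $K$ stages and $\LB\le T$. Suppose that every deterministic online algorithm has makespan at least $Z$ on some member of $\mathcal F$. Then every randomized online algorithm has expected makespan at least $Z/2$ on some instance with $m$ shops, $KR$ stages and $\LB\le T$. The same holds with the maximum load in place of the makespan.
\end{lemma}

\begin{proof}
Concatenate $R$ independent uniform members of $\mathcal F$ on disjoint sets of stages. The result has $\LB\le T$. Fix the random choices of the algorithm. Given the earlier parts, it acts on the next part as a deterministic online algorithm, so it reaches $Z$ there with probability at least $1/R$. It therefore reaches $Z$ somewhere with probability at least $1-(1-1/R)^R>1/2$. Averaging over its random choices gives a fixed instance as claimed.
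\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm_many} and~\ref{thm_fixed}]
Recall that $\OPT\le3\,\LB$ by Lemma~\ref{lem_offline}, and that empty stages may be added freely.

In Lemma~\ref{lem_adv1} we have $\log K=\Theta(m^2\log m)$. The deterministic ratio is at least $m/6$ whenever $K\le k$, which allows $m=\Omega(\sqrt{\psi(k)})$. By Lemma~\ref{lem_yao}, the randomized ratio is at least $m/12$ whenever $K^{K+1}\le k$. This allows $\log K=\Omega(\log\log k)$, that is, $m=\Omega(\sqrt{\psi(\log k)})$. Both bounds concern machine loads only, so they hold even if the starting times are chosen offline.

In Lemma~\ref{lem_adv2} we have $\log\log K=\Theta(q\log q)$. The deterministic ratio is at least $(q-1)/(6m)$ whenever $K\le k$, which allows $q=\Omega(\psi(\log k))$. The randomized ratio is at least $(q-1)/(12m)$ whenever $K^{K+1}\le k$, which allows $q=\Omega(\psi(\log\log k))$.
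\end{proof}

\section{Conclusion}\label{sec_conclusion}

We have determined the order of the deterministic and the randomized competitive ratio of parallel multi-stage open shops in the online list model, both for a fixed number of shops and in the worst case over this number. All four ratios are unbounded in $k$, and in both settings randomization has the effect of replacing $k$ by $\log k$. Our results do not address the two offline questions for constant $k$ raised in \cite{DJL25}. They suggest three further questions.
\begin{enumerate}
\item What is the optimal competitive ratio as a joint function of $m$ and $k$?
\item The table of batches in Lemma~\ref{lem_frames} is independent of the jobs, but we only prove that it exists. Can a table that serves the same purpose be constructed deterministically in polynomial time?
\item Can the offline ratio $3$ of Lemma~\ref{lem_offline} be lowered to $2$, the ratio of dense schedules for one shop and of {\sc List-Scheduling} for one stage?
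\end{enumerate}

\end{document}
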